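# The Cost of Compiling Dynamic Preferences in Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande, Schaub and Tompits showed that a logic program with dynamic preferences among its rules can be compiled into a standard program. For $k$ rules, their translation has $\Theta(k^3)$ ground transitivity rules and treewidth $\Omega(k)$, however simple the input is. We strengthen their theorem. All programs are propositional and non-disjunctive, and we compare consistent answer sets on the atoms that occur in the input.

An ordered program of size $N$ and width $w$ has a translation of size $O(\min\{wN\log w,N^2\})$ and width $O(w^2)$. Here width is essentially incidence treewidth, with each preference atom also joined to the rules it names. The translation is one-to-one and stays correct when rules over the input's atoms are added.

The quadratic growth in width is exact: every standard program of width $t$ can be simulated by an ordered program of width $O(\sqrt t)$, and some ordered programs force width $\Omega(w^2)$ on every translation. The size bound is optimal in the worst case up to a factor $N^{o(1)}$, among translations that are one-to-one and remain so when facts are added. Neither lower bound uses a complexity assumption.

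## 1 Introduction

Rules often conflict, and which one should prevail may depend on the case at hand. A statute may override a regulation only while some exemption is absent, for instance. Preferences of this kind are called *dynamic*. They are derived by the program that they govern, and other rules may consult them.

Consider the following program, where $1\le i\le k$ and $1\le j<k$:

$$
r_i:\ a_i\leftarrow \mathit{not}\ a_{i+1}\qquad\quad
s_j:\ (r_j\prec r_{j+1})\leftarrow \mathit{not}\ b_j\qquad\quad
s_0:\ c\leftarrow (r_1\prec r_k).
$$

Each $r_{j+1}$ takes priority over $r_j$ unless the exception $b_j$ holds. Rule $s_0$ consults a preference that, for $k>2$, arises only by transitivity.

Delgrande, Schaub & Tompits (2003) gave such programs a semantics of *order preservation*. Their central theorem says that a translation $\mathcal T$ into standard programs captures this semantics exactly. But $\mathcal T$ relates every pair and every triple of rules. It turns the chain above into a ground program of cubic size and unbounded treewidth. The later translations of Schaub & Wang (2003) do the same.

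Our aim is to find out how much of this cost is necessary. For an input with $k$ rules, size $N$ and width $w$, we obtain the following.

| | $\mathcal T$ | This paper | Worst-case lower bound |
|---|---|---|---|
| Size | $\Theta(N+k^3)$ | $O(\min\{wN\log w,\,N^2\})$ | $wN^{1-o(1)}$, for translations that are correct and one-to-one under added facts |
| Width | at least $k$ | $O(w^2)$ | $\Omega(w^2)$, for all translations |

The example thus compiles into linear size and bounded width. We also prove a converse: with auxiliary atoms, ordered programs of width $O(w)$ define exactly the same families of answer sets as standard programs of width $O(w^2)$.

Section 2 fixes terminology, and Section 3 constructs a replacement for the transitivity rules. Section 4 presents the translation and adapts it to Brewka and Eiter's strategy. Section 5 contains the converse and the lower bounds. Sections 6 and 7 discuss related work and remaining questions. Proofs are in the appendix.

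## 2 Definitions and Notation

A *literal* is an atom $a$ or its classical negation $\neg a$. A *rule* $r$ has the form

$$L_0\leftarrow L_1,\dots,L_m,\ \mathit{not}\ L_{m+1},\dots,\mathit{not}\ L_n ,$$

with $\mathit{head}(r)=L_0$, $\mathit{body}^+(r)=\{L_1,\dots,L_m\}$ and $\mathit{body}^-(r)=\{L_{m+1},\dots,L_n\}$. A constraint $\leftarrow B$ abbreviates $p\leftarrow B,\mathit{not}\ p$ for a fresh atom $p$. A *standard program* $P$ is a finite set of rules. Its atoms form the set $At(P)$, and its *size* $\|P\|$ is the number of literal occurrences in it.

A program is *basic* if it does not use $\mathit{not}$. For basic $P$, let $Cn(P)$ be the least set of literals closed under its rules. The *reduct* $P^X$ contains $\mathit{head}(r)\leftarrow\mathit{body}^+(r)$ for each $r\in P$ with $\mathit{body}^-(r)\cap X=\emptyset$. An *answer set* is a consistent set $X$ with $X=Cn(P^X)$. A rule is *generating* for $X$ if $\mathit{body}^+(r)\subseteq X$ and $\mathit{body}^-(r)\cap X=\emptyset$. We identify sets of atoms with sets of facts.

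In an *ordered program* $\Pi$, rules have unique names, and we identify a rule with its name. Besides *regular* atoms, $\Pi$ may use *preference atoms* $r\prec s$ for $r,s\in\Pi$, meaning that $s$ has priority over $r$. We identify this atom with the pair $(r,s)$. The program $\Pi^\star$ extends $\Pi$ by the following rules for all $r,s,u\in\Pi$:

$$
\mathit{tr}(r,s,u):\ (r\prec u)\leftarrow(r\prec s),(s\prec u)\qquad\quad
\mathit{as}(r,s):\ \neg(s\prec r)\leftarrow(r\prec s).
$$

We write $r<_Xs$ if $(r\prec s)\in X$, and $E^+$ for the transitive closure of a relation $E$.

**Definition 1** (Delgrande et al. 2003). An answer set $X$ of $\Pi^\star$ is *order preserving*, or a *preferred* answer set of $\Pi$, if $\Pi^\star$ has an enumeration in which every rule $r$ satisfies the conditions below. Here $Z_r$ is the set of heads of the generating rules that precede $r$.

1. If $r<_Xs$, then $s$ precedes $r$.
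2. If $r<_Xs$, then $(r\prec s)\in Z_r$.
3. If $r$ is generating, then $\mathit{body}^+(r)\subseteq Z_r$.
4. If $r$ is not generating, then $\mathit{body}^+(r)\not\subseteq X$ or $\mathit{body}^-(r)\cap Z_r\neq\emptyset$.

For a set $A$ of atoms, the *projection* $X|_A$ consists of the literals of $X$ over $A$. We write $AS_A(P)$ for the family of projected answer sets of $P$, and $PAS_A(\Pi)$ for the family of projected preferred answer sets of $\Pi$. An answer set of $\Pi^\star$ is determined by its projection to $At(\Pi)$, since its other literals come from $\mathit{tr}$ and $\mathit{as}$.

**Definition 2.** Let $A=At(\Pi)$. A standard program $P$ *represents* $\Pi$ if $AS_A(P)=PAS_A(\Pi)$.

The representation is *strong* if, for every program $R$ over $A$, we have $AS_A(P\cup R)=PAS_A(\Pi\cup R)$ and distinct answer sets of $P\cup R$ have distinct projections to $A$. The rules of $R$ receive fresh names. The representation is *uniform* if this holds at least whenever $R$ is a set of regular atoms from $A$.

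These notions follow visible strong equivalence (Bomanson, Janhunen & Niemelä 2020) and uniform equivalence (Eiter & Fink 2003).

The graph $G(P)$ has the rules and atoms of $P$ as vertices, and joins each rule to its atoms. For an ordered program, $G(\Pi)$ also makes $r$, $s$ and $r\prec s$ pairwise adjacent for each preference atom in $At(\Pi)$. These triangles alone form the *preference graph*.

A *tree decomposition* of a graph assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes containing any given vertex must form a nonempty subtree. Every clique then lies in a bag. The *width* of a graph is the least possible size of a largest bag, that is, its treewidth plus one. The width of a program is that of its graph.

## 3 From Transitivity Rules to Closure Modules

A translation needs to know the truth of only those preference atoms that the program mentions, and of their converses. We isolate this task.

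**Definition 3.** Let $D$ be a set of pairs of rules. A *closure module* for $D$ is a basic program $M$ without classical negation, over $D$ and fresh *private* atoms, such that for every $E\subseteq D$:

- (soundness) $Cn(M\cup E)\cap D\subseteq E^+$;
- (completeness) $Cn(M\cup E)$ contains every $(r,s)\in E^+\cap D$ with $r\ne s$.

A module has to be basic, because implied preferences may take part in positive recursion. The rules $\mathit{tr}$ form a module for the set of all pairs. Let $D_\Pi$ be the set of pairs $(r,s)$ such that $r\prec s$ or $s\prec r$ belongs to $At(\Pi)$.

**Proposition 1.** Let $G$ be $G(\Pi)$ or the preference graph of $\Pi$, and let it have $n$ vertices. From a tree decomposition of $G$ with bags of size at most $w$, where $2\le w\le n$, one can compute in polynomial time a closure module for $D_\Pi$ of size $O(\min\{wn\log w,n^2\})$.

The construction cuts $G$ into pieces with $O(w^2)$ vertices and boundaries of size $O(w)$, and uses separators recursively within each piece. At this scale there are few enough pieces to afford an atom for every pair of boundary vertices. Yet a whole piece still fits into a bag of size $O(w^2)$.

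## 4 Compiling Order Preservation

### 4.1 Encoding

We use the tags of Delgrande et al. (2003), which say that a rule is applied, is blocked, may be considered, or is ready relative to another rule.

**Definition 4.** Let $D\supseteq D_\Pi$ be a symmetric set of pairs of rules of $\Pi$, and let $M$ be a closure module for $D$. The program $\mathcal C_{D,M}(\Pi)$ consists of $M$, the rules $\mathit{as}(r,s)$ for $(r,s)\in D$, and the following rules for $r\in\Pi$, $L\in\mathit{body}^+(r)$, $K\in\mathit{body}^-(r)$ and $(r,s)\in D$:

$$
\begin{array}{lrcl}
a_1(r):&\mathit{head}(r)&\leftarrow&\mathsf{ap}(r)\\
a_2(r):&\mathsf{ap}(r)&\leftarrow&\mathsf{ok}(r),\ \mathit{body}(r)\\
b_1(r,L):&\mathsf{bl}(r)&\leftarrow&\mathsf{ok}(r),\ \mathit{not}\ L\\
b_2(r,K):&\mathsf{bl}(r)&\leftarrow&\mathsf{ok}(r),\ K\\
c_1(r):&\mathsf{ok}(r)&\leftarrow&\{\mathsf{rdy}(r,u)\mid (r,u)\in D\}\\
c_2(r,s):&\mathsf{rdy}(r,s)&\leftarrow&\mathit{not}\ (r\prec s)\\
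c_3(r,s):&\mathsf{rdy}(r,s)&\leftarrow&(r\prec s),\ \mathsf{ap}(s)\\
c_4(r,s):&\mathsf{rdy}(r,s)&\leftarrow&(r\prec s),\ \mathsf{bl}(s).
\end{array}
$$

A rule now waits only for its neighbours in $D$. Each of them waits in turn, which enforces the implied priorities.

### 4.2 Formal Elaboration

Every choice of module gives a correct translation.

**Proposition 2.** Let $V$ consist of $D$ and all regular atoms, and let $R$ be a program over $V$. There is a bijection from the preferred answer sets of $\Pi\cup R$ to the answer sets of $\mathcal C_{D,M}(\Pi)\cup R$ that preserves projections to $V$. In particular, $\mathcal C_{D,M}(\Pi)$ strongly represents $\Pi$.

If $D$ contains all pairs and $M$ consists of the rules $\mathit{tr}$, then $\mathcal C_{D,M}(\Pi)=\mathcal T(\Pi)$. With $R=\emptyset$ we recover the theorem of Delgrande et al. Our main result uses the module of Proposition 1 instead.

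**Theorem 1.** Every ordered program $\Pi$ of size $N$ and width at most $w$, where $w\geq2$, has a strong representation with

$$\text{size }\ O(\min\{wN\log w,\ N^2\})\qquad\text{and}\qquad\text{width }\ O(w^2).$$

It is computable in polynomial time from a tree decomposition of $G(\Pi)$ with bags of size at most $w$. The size bound alone holds even if only the preference graph has width at most $w$.

So the translation has linear size whenever the preference graph has bounded treewidth, whatever the rest of the program looks like. A decomposition with one bag gives size $O(N^2)$ for every input.

Should the entire order $<_X$ be wanted in the output, add $(r\prec's)\leftarrow(r\prec s)$ and $(r\prec'u)\leftarrow(r\prec s),(s\prec'u)$ for each head $r\prec s$ in $\Pi$ and each $u\in\Pi$. This costs $O(|\Pi|^2)$ further rules.

### 4.3 Variations

Delgrande et al. also compile the strategy of Brewka & Eiter (1999). Call an answer set $X$ of $\Pi^\star$ *BE-preferred* if $\Pi$ has an enumeration satisfying Condition 1 in which each rule $r$ with $\mathit{body}^+(r)\subseteq X$ and $\mathit{head}(r)\notin X$ follows some generating rule whose head is in $\mathit{body}^-(r)$. For a static order, given by preference facts only, this is the characterisation in Proposition 5.1 of Brewka & Eiter (1999). We take it as the definition in the dynamic case.

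Let $\mathcal B(\Pi)$ consist of $\Pi$, the module of Proposition 1, the rules $\mathit{as}$, $c_1$ and $c_2$ for $D=D_\Pi$, and

$$
\begin{array}{ll}
\mathsf{dn}(r)\leftarrow\mathsf{ok}(r),\mathit{head}(r)\qquad&
\mathit{head}(r)'\leftarrow\mathsf{ok}(r),\mathit{body}(r)\\
\mathsf{dn}(r)\leftarrow\mathsf{ok}(r),\mathit{not}\ L&
\mathsf{rdy}(r,s)\leftarrow(r\prec s),\mathsf{dn}(s)\\
\mathsf{dn}(r)\leftarrow\mathsf{ok}(r),K'&
\leftarrow\mathit{not}\ \mathsf{dn}(r).
\end{array}
$$

The parameters range as in Definition 4. The tags $\mathsf{dn}(r)$, for "done", and the primed literals are fresh atoms.

**Proposition 3.** The answer sets of $\mathcal B(\Pi)$ correspond one-to-one to the BE-preferred answer sets of $\Pi$, with the same projections to $At(\Pi)$. The size and width bounds of Theorem 1 hold for $\mathcal B(\Pi)$.

## 5 Limits of Compilation

### 5.1 Width

Two groups of $q$ rules have $q^2$ possible preferences between them. By transitivity, each of these can be asserted in one part of a program and consulted in another, although the two parts share only $2q$ names. Preferences can therefore serve as a memory.

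**Theorem 2.** For every standard program $P$ of width at most $t$ and every $A\subseteq At(P)$, there is an ordered program $\Pi$ of width $O(\sqrt t)$ with $PAS_A(\Pi)=AS_A(P)$. It is computable in polynomial time from a tree decomposition of $G(P)$ with bags of size at most $t$.

Theorems 1 and 2 together compare the two formalisms on each individual family of answer sets.

**Corollary 1.** Let $\mathcal F$ be a family of the form $AS_A(P)$. Let $t$ be the least width of a standard program $P$ with $AS_A(P)=\mathcal F$, and let $w$ be the least width of an ordered program $\Pi$ with $PAS_A(\Pi)=\mathcal F$. Then $t=\Theta(w^2)$, with absolute constants.

The gap occurs at every width, already for small programs.

**Theorem 3.** For every integer $w\ge5$, there is an ordered program of width $O(w)$ and size polynomial in $w$ all of whose representations have width greater than $w^2/2$.

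The representations here may have any size and any number of auxiliary atoms. They need not be one-to-one.

Delgrande et al. showed that the existence of a preferred answer set is NP-complete, as it is for standard answer sets. Measured by width, the two problems differ under the Exponential Time Hypothesis (ETH).

**Corollary 2.** Whether an ordered program of size $N$ and width $w$ has a preferred answer set can be decided in time $2^{O(w^2\log w)}N^{O(1)}$. Unless ETH fails, it cannot be decided in time $2^{o(w^2\log w)}N^{O(1)}$.

### 5.2 Size

A uniform representation can be compiled once and then combined with varying data, without duplicating answer sets. By Proposition 2, both $\mathcal T$ and our translation are uniform. Within this class, Theorem 1 leaves little room for improvement.

**Theorem 4.** Let $\varepsilon>0$. For all sufficiently large $N$ and all $2\le w\le N$, there is an ordered program of size at most $N$ and width at most $w$ all of whose uniform representations have size at least $wN^{1-\varepsilon}$.

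In particular, the worst-case size of uniform representations is $N^{2-o(1)}$.

## 6 Other Approaches

The closest work is that of Delgrande et al. (2003), whose semantics and tags we use. Schaub & Wang (2003) treat three preference strategies with translations of the same cubic form. Eiter, Faber, Leone & Pfeifer (2003) give meta-interpreters for static orders, aimed at prototyping. We know of no earlier treewidth bound for compiling dynamic rule preferences, nor of earlier lower bounds like Theorems 3 and 4.

Encodings of reachability are well studied. The bound $O(N^2)$ on its own needs only Proposition 2 and the familiar linear recursion for transitive closure. Rankooh & Rintanen (2022) encode acyclicity and single-pair reachability by $O(\delta^2n)$ clauses for $n$ vertices and elimination width $\delta$. Our module answers all mentioned pairs with a nearly linear dependence on treewidth. It combines nested dissection (Lipton, Rose & Tarjan 1979) with a marking procedure known from protrusion decompositions (Fomin, Lokshtanov, Misra & Saurabh 2012).

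Hecher (2022) translates normal programs into propositional logic with a logarithmic factor in treewidth. Hecher (2023) saves such a factor in the opposite direction. Theorems 1 and 2 form an analogous pair, with a quadratic gap. The proof of Theorem 3 follows the communication complexity approach that Mengel & Wallon (2020) take for clausal encodings, using orders on separators as in Hecher's work.

Theorem 4 uses the layered graph of Lincoln, Vassilevska Williams & Williams (2018). It also uses the approximation method of Razborov (1985) and Alon & Boppana (1987), whose connection with cyclic circuits was studied by Nakayama & Maruoka (1995). Lemma 6 is that method written for basic programs. Our addition is the reduction showing that a uniform representation contains such a monotone computation, even though it may use negation freely.

## 7 Discussion

### 7.1 Further Issues

Theorem 4 does not cover representations that duplicate answer sets or must be recompiled when facts are added. Whether these can always have size $O(N^{2-\varepsilon})$ remains open. Our lower bounds also do not cover disjunctive target programs. Finally, all bounds concern ground programs, and we have not measured their effect on solvers.

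### 7.2 Concluding Remarks

Dynamic preferences can be compiled in quadratic size, and in linear size when the preference graph has bounded treewidth. Their unavoidable cost appears in the structure of the result: removing them squares the least width at which a family of answer sets can be defined.

## Appendix A Proofs

### A.1 Proofs of Section 3

**Lemma 1.** Let $D$ consist of $d$ pairs whose undirected graph has a tree decomposition with bags of size at most $b$. Then $D$ has a closure module of size $O(bd\log(2+d/b))$. It is a union of *blocks* of size $O(d)$, no two of which share a private atom.

*Proof.* For $D'\subseteq D$ and a vertex $v$, the block $H(D',v)$ has its own atoms $\mathsf{to}(\cdot)$ and $\mathsf{fr}(\cdot)$. It contains the facts $\mathsf{to}(v)$ and $\mathsf{fr}(v)$ and, for $(r,s)\in D'$ with $r\ne s$, the rules

$$
\mathsf{to}(r)\leftarrow(r\prec s),\mathsf{to}(s)\qquad
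\mathsf{fr}(s)\leftarrow\mathsf{fr}(r),(r\prec s)\qquad
(r\prec s)\leftarrow\mathsf{to}(r),\mathsf{fr}(s).
$$

From a subset of $D'$, it derives exactly those pairs in $D'$ of distinct vertices that are connected by a directed walk through $v$. Hence any union of blocks is sound.

Start with $D'=D$. If $|D'|\le b$, take $H(D',v)$ for each of the at most $2b$ endpoints $v$. Otherwise, assign each pair in $D'$ to a node whose bag contains it, and let $S$ be the bag at a weighted centroid of the tree. After $S$ is deleted, each component of the graph of $D'$ contains at most $|D'|/2$ pairs. Take $H(D',v)$ for all $v\in S$, and recurse on the pairs inside each component.

A path either meets $S$ or lies within one component, so completeness follows by induction. There are $O(\log(2+d/b))$ levels, each of size $O(bd)$. ∎

**Lemma 2.** For $i=1,2$, let $M_i$ be a closure module for $D_i\subseteq U_i^2$. Suppose that they share no private atoms and that $(U_1\cap U_2)^2\subseteq D_1\cap D_2$. Then $M_1\cup M_2$ is a closure module for $D_1\cup D_2$.

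*Proof.* From pairs in $E^+$, each module derives only pairs in $E^+$. This gives soundness.

For completeness, suppose by symmetry that $(r,s)\in D_1\cap E^+$ with $r\neq s$. Take a simple path in $E$ from $r$ to $s$. Every maximal run of edges outside $D_1$ has distinct endpoints in $U_1\cap U_2$. So $M_2$ derives this pair of endpoints, and the pair lies in $D_1$. Replacing each run by its pair gives a path in $D_1$, from which $M_1$ derives $(r,s)$. ∎

**Proof of Proposition 1.**

*Pieces.* Root the decomposition and make it binary by duplicating bags. The *weight* of a node is the number of vertices whose highest bag is at that node. Working upwards, mark a node if its subtree has weight greater than $w^2$ after the subtrees of marked nodes are removed. At most $n/w^2$ nodes are marked. Now mark all lowest common ancestors of marked nodes, which at most doubles their number.

Each component of unmarked nodes has weight at most $w^2$. It has at most one marked neighbour above it. It also has at most one below it, since two would have their lowest common ancestor in the component.

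Contract each component, uniting its bags. We obtain a tree decomposition with $O(1+n/w^2)$ bags, called *pieces*, each of size at most $w^2+w$. For a piece $B$, let $\partial B$ be the set of rules in $B$ that also lie in another piece. Then $|\partial B|\le2w$. If $n\le w^2$, there is just one piece.

*Modules.* Put $D_B=(D_\Pi\cap B^2)\cup(\partial B)^2$. Each pair in $D_\Pi\cap B^2$ comes from a triangle of $G$. At most $2|B|$ pairs come from triangles inside $B$. Any other triangle lies in another piece, so its pair is in $(\partial B)^2$. Thus $|D_B|=O(w^2)$.

Adding $\partial B$ to every original bag gives a decomposition of the graph of $D_B$ with bags of size at most $3w$. Lemma 1 yields a module $M_B$ of size $O(w^3\log w)$.

Add the pieces one at a time from the root downwards. The rules that a new piece $B$ shares with earlier pieces lie in $\partial B\cap\partial B'$, where $B'$ is its parent. By Lemma 2, $M=\bigcup_BM_B$ is a module for $\bigcup_BD_B$. It is a module for $D_\Pi$ once the other pairs are regarded as private atoms.

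If $n>w^2$, its size is $O(wn\log w)$, which is also $O(n^2)$. If $n\le w^2$, the single piece has at most $2n$ pairs, and the size is $O(wn\log(2+n/w))$. This too satisfies both bounds. All steps take polynomial time. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 2.** Put $P=\mathcal C_{D,M}(\Pi)\cup R$ and $Q=(\Pi\cup R)^\star$. For a set $W$ of literals, define

$$\widehat W=W|_V\cup\{\,r\prec s,\ \neg(s\prec r)\mid(r,s)\in(W\cap D)^+\}.$$

We use the following observation.

$(\ast)$ *If $W$ is consistent and closed under $M$ and the rules $\mathit{as}$ of $P$, then $W\cap D$ is acyclic. Moreover, $\widehat W|_V=W|_V$, and $\widehat W$ is consistent and closed under all rules $\mathit{tr}$ and $\mathit{as}$.*

Indeed, suppose $(r,s)$ lies on a cycle of $W\cap D$. Then $(s\prec r)\in W$, trivially if $r=s$, and by completeness and symmetry of $D$ otherwise. But $\mathit{as}(r,s)$ gives its negation, a contradiction. Completeness now yields $(W\cap D)^+\cap D=W\cap D$, and the other claims follow.

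For a preferred answer set $X$ of $\Pi\cup R$, let $Y(X)$ consist of:

- $X|_V$ and $Cn(M\cup(X\cap D))$;
- all $\mathsf{ok}$ and $\mathsf{rdy}$ atoms of $P$;
- $\mathsf{ap}(r)$ for each generating $r\in\Pi$, and $\mathsf{bl}(r)$ for each other $r\in\Pi$.

Since $M$ is sound and $<_X$ is transitive, $Y(X)|_V=X|_V$. Hence the map is injective.

*Part I: $Y=Y(X)$ is an answer set of $P$.* The set $Y$ is consistent. It is closed under the reducts of the $a$- and $b$-rules by the choice of tags, and it contains all heads of $c$-rules. It is closed under $M$ by construction, and under $R^Y$ and $\mathit{as}$ because $X$ is. Thus $W=Cn(P^Y)$ is contained in $Y$, and $(\ast)$ applies to $W$.

We show by induction along the enumeration of Definition 1 that the head of each generating rule lies in $\widehat W$. We also show that, for each $r\in\Pi$, the set $W$ contains $\mathsf{ok}(r)$, all $\mathsf{rdy}(r,s)$, and whichever of $\mathsf{ap}(r)$ and $\mathsf{bl}(r)$ is in $Y$.

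For a generating rule in $Q\setminus\Pi$, Condition 3 puts its positive body in $\widehat W$. Its head follows by $(\ast)$ and the closure of $W$ under $R^Y$.

Let $r\in\Pi$ and $(r,s)\in D$. If $(r\prec s)\notin X$, then $c_2$ derives $\mathsf{rdy}(r,s)$. Otherwise Condition 1 gives $\mathsf{ap}(s)\in W$ or $\mathsf{bl}(s)\in W$, and Condition 2 gives $(r\prec s)\in W$. Then $c_3$ or $c_4$ applies. Hence $\mathsf{ok}(r)\in W$. If $r$ is generating, Condition 3 yields $\mathsf{ap}(r)$ and $\mathit{head}(r)$. If not, Condition 4 yields $\mathsf{bl}(r)$.

So $W$ contains all tags of $Y$, contains $X|_V$, and is closed under $M$. Therefore $W=Y$.

*Part II: every answer set $Y$ of $P$ has this form.* Put $E=Y\cap D$ and $X=\widehat Y$. By $(\ast)$, $E$ is acyclic, $X$ is consistent, and $X|_V=Y|_V$. Also ${<_X}=E^+$.

Induct along $E$, starting from the most preferred rules. The $c$-rules give all $\mathsf{rdy}(r,s)$ and then $\mathsf{ok}(r)$. Consequently $\mathsf{ap}(r)\in Y$ exactly if $r$ is generating for $X$, and $\mathsf{bl}(r)\in Y$ exactly if it is not. It follows that $X$ is closed under $Q^X$. Private atoms are derived only by $M$, so $Y$ is given by the formula for $Y(X)$.

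It remains to construct an enumeration. Fix a derivation of $Y$ from $P^Y$ that derives each literal once, and scan it. When $\mathsf{ap}(r)$ or $\mathsf{bl}(r)$ is derived, append $r$ to the enumeration. When a rule of $R$ is used, append that rule. Let $Z\subseteq X$ be the current set of heads of appended generating rules. After each step, keep appending unlisted rules $\mathit{tr}$ and $\mathit{as}$ whose bodies lie in $Z$, until none is left.

Every scanned literal over $V$ lies in $Z$. This is immediate for literals derived by $a_1$, $\mathit{as}$ or $R$. A pair derived by $M$ is, by soundness, in the transitive closure of previously scanned pairs, and so is already in $Z$.

Suppose $r\in\Pi$ is about to be appended. Then $\mathsf{ok}(r)$ has been scanned. For each $(r,s)\in E$, rule $c_2(r,s)$ is absent from the reduct. So $r\prec s$ and one of $\mathsf{ap}(s)$, $\mathsf{bl}(s)$ have been scanned, and hence so has $\mathsf{ok}(s)$. Repeat this along paths in $E$. Whenever $r<_Xs$, we find that $s$ is already listed and that $Z$ contains a path from $r$ to $s$, hence $r\prec s$ itself. This gives Conditions 1 and 2. Conditions 3 and 4 follow from the rule that derived $\mathsf{ap}(r)$ or $\mathsf{bl}(r)$. Appended rules outside $\Pi$ are generating and satisfy Condition 3.

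When the scan ends, $Z=X$. Append the remaining rules of $Q$. They lie outside $\Pi$, and they satisfy Conditions 3 and 4 because $Z=X$. Condition 3 also gives $X\subseteq Cn(Q^X)$. Thus $X$ is a preferred answer set.

Finally, if $R$ is over $At(\Pi)$, then $X$ is determined by its projection to $At(\Pi)$. So the representation is strong. ∎

**Proof of Theorem 1.** Take $D=D_\Pi$ and the module $M$ of Proposition 1. We may assume that $w$ is at most the number of vertices, which is at most $2N$ for either graph. The rules outside $M$ have total size $O(N)$. With Proposition 2, this proves everything except the width bound.

For each piece $B$ of $G(\Pi)$, form a bag $\widetilde B$ containing:

- the atoms of $B$;
- $\mathsf{ok}(r),\mathsf{ap}(r),\mathsf{bl}(r),a_1(r),a_2(r),c_1(r)$ for each rule $r\in B$;
- $r\prec s$ for each $(r,s)\in D_B$, and also $\mathsf{rdy}(r,s)$ if $(r,s)\in D$.

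These bags have size $O(w^2)$.

A pair in $\bigcup_BD_B$ belongs to $D_B$ exactly when $B$ contains both its rules. For pairs in $D$, this holds by definition. For other pairs, each of the two rules lies in several pieces, and so lies in $\partial B$ for every piece $B$ containing it. Hence the bags containing a given vertex form a subtree. For a preference atom of $\Pi$, they form the union of two subtrees, which meet at a piece containing its triangle.

The bags cover all edges at the rules $a_1$, $a_2$ and $c_1$. Every other rule outside $M$ has all its atoms in one $\widetilde B$. Every block of $M_B$ has all its atoms in $\widetilde B$, apart from its own $\mathsf{to}$ and $\mathsf{fr}$ atoms. For each such rule or block, attach a leaf bag consisting of $\widetilde B$ and the additional vertices. Blocks have size $O(w^2)$, so this is a decomposition with bags of size $O(w^2)$. ∎

**Proof of Proposition 3.** Let $P_0$ consist of $\Pi$, the module, and the rules $\mathit{as}$ for $D_\Pi$. Both $P_0$ and $\Pi^\star$ add a basic program to $\Pi$. The two added programs derive the same literals over $D_\Pi$ from any acyclic subset of $D_\Pi$, and both derive a contradiction from a cyclic one. So the answer sets of $P_0$ and $\Pi^\star$ correspond one-to-one and agree on $At(\Pi)\cup D_\Pi$.

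Fix such an answer set $X$. Apart from the constraints, the other rules of $\mathcal B(\Pi)$ have fresh heads and apply $\mathit{not}$ only to literals of $P_0$. By the splitting theorem (Lifschitz & Turner 1994), they extend $X$ uniquely. The extension is an answer set exactly if it contains every $\mathsf{dn}(r)$.

If $X$ is BE-preferred, induction along its enumeration derives $\mathsf{ok}(r)$ and $\mathsf{dn}(r)$ for each $r$, and $\mathit{head}(r)'$ for each generating $r$.

Conversely, suppose every $\mathsf{dn}(r)$ is derived. Arrange the derivation so that $\mathsf{dn}(s)$ immediately follows $\mathsf{ok}(s)$ for each generating $s$. This is possible since $\mathit{head}(s)\in X$. Enumerate $\Pi$ in the order of the $\mathsf{dn}$ atoms. Condition 1 holds for pairs in $D_\Pi\cap X$, and hence for their transitive closure $<_X$. A rule $r$ with $\mathit{body}^+(r)\subseteq X$ and $\mathit{head}(r)\notin X$ obtains $\mathsf{dn}(r)$ only from some $K'$. So it follows a generating rule with head $K\in\mathit{body}^-(r)$.

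The size bound is immediate. For the width, add to $\widetilde B$ the primed literals over its atoms from $B$. For each $r\in B$, also add $r$, $\mathsf{dn}(r)$ and the rule deriving $\mathit{head}(r)'$. The remaining rules go into leaf bags as before. ∎

### A.3 Proofs of Section 5

Call a rule *idle* if it is $d\leftarrow d$ for an atom $d$ that occurs in no other rule.

**Lemma 3.** If all rules named in preference atoms of $\Pi$ are idle, then every answer set $X$ of $\Pi^\star$ is preferred.

*Proof.* List the generating rules in an order of derivation. Then list the other non-idle rules. End with the idle rules, in decreasing order of priority. Idle rules satisfy Condition 4 because $d\notin X$. ∎

The *primal graph* of a program joins two atoms if they occur in a common rule.

**Lemma 4.** A standard program $P$ of width at most $t$ can be turned into a program $P_1$ without classical negation whose primal graph has width $O(t)$. Their answer sets correspond one-to-one, with $\neg a$ represented by a fresh atom $\bar a$. Given a decomposition for $P$, one obtains in polynomial time both $P_1$ and a decomposition in which $a$ and $\bar a$ share a bag.

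*Proof.* Replace $\neg a$ by $\bar a$ and add $\leftarrow a,\bar a$, for every atom $a$. Put $\bar a$ into the bags containing $a$ and each new constraint into a leaf bag. Root the decomposition and make it binary.

For every rule $\rho$ and node $\tau$ containing it, introduce an atom $\rho_\tau$ with a single defining rule. Its body consists of the body elements of $\rho$ whose atoms are in the bag of $\tau$, together with $\rho_\sigma$ for the children $\sigma$ that contain $\rho$. Replace $\rho$ by $\mathit{head}(\rho)\leftarrow\rho_{\mathrm{top}}$, where $\mathrm{top}$ is its highest node.

In any reduct, $\rho_{\mathrm{top}}$ is derivable exactly when $\rho$ would survive and its positive body is derivable. So the answer sets correspond. For the primal decomposition, replace each $\rho$ in the bag of $\tau$ by $\rho_\tau$, $\rho_{\mathrm{top}}$ and the at most two atoms $\rho_\sigma$. ∎

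**Proof of Theorem 2.** Take $P_1$ from Lemma 4, with primal bags of size at most $q^2$, where $q=O(\sqrt t)$.

*Localising atoms.* Give each node $\tau$ a fresh copy $a_\tau$ of every atom in its bag. Rewrite each rule using the copies at one node that contains all its atoms. For adjacent nodes containing $a$, add $a_\tau\leftarrow a_\sigma$ and $a_\sigma\leftarrow a_\tau$. For each $a\in A$, add the output rules $a\leftarrow a_\tau$ and $\neg a\leftarrow\bar a_\tau$ at one node $\tau$.

All copies of an atom are derived together in any reduct. So the resulting program $P_2$ satisfies $AS_A(P_2)=AS_A(P)$.

*Storing atoms in preferences.* Give each node two groups of $q$ idle rules, called its *hubs*. Assign to each copy $a_\tau$ its own pair $(u,v)$, with $u$ in the first group of $\tau$ and $v$ in the second. Replace the occurrences of $a_\tau$ in $P_2$ as follows.

- For each head occurrence, create an idle rule $x$ and the fact $u\prec x$. Replace the occurrence by the *writer* $x\prec v$.
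- For each body occurrence, positive or negative, create an idle rule $y$ and the fact $v\prec y$. Replace the occurrence by the *reader* $u\prec y$.

Call the result $\Pi$.

The preferences in heads of $\Pi$ form a graph with four layers, $u\to x\to v\to y$. It is acyclic, so the rules $\mathit{as}$ cause no inconsistency. Each $y$ has one predecessor, and each $x$ has one predecessor and one successor. Hence, in any reduct of $\Pi^\star$, a reader of $a_\tau$ is derivable exactly when some writer of $a_\tau$ is. A writer is derivable only by its own rule.

Given an answer set of $\Pi^\star$, declare $a_\tau$ true if one of its writers is. The two reducts then retain corresponding rules and simulate each other's derivations, so we obtain an answer set of $P_2$. Conversely, let $Z$ be an answer set of $P_2$. Close the new facts under the images of the rules of $P_2^Z$ and under $\mathit{tr}$ and $\mathit{as}$. The result contains a reader of $a_\tau$ exactly if $a_\tau\in Z$, and is therefore an answer set of $\Pi^\star$. Both directions preserve the output literals. Lemma 3 gives $PAS_A(\Pi)=AS_A(P)$.

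*Width.* For each node, form a bag of its hubs and those of its parent. Apart from the hubs' own atoms, each component of $G(\Pi)$ without the hubs has a centre. The centre is one rewritten rule, or two output rules with their head atom. Attached to it is a gadget of five vertices for each replaced occurrence.

All hubs adjacent to a component lie in one of our bags. Attach to that bag a copy extended by the centre, and attach to the copy a further extension for each gadget. The hubs' own atoms go into leaf bags. The width is at most $4q+8$. ∎

**Lemma 5.** Let $(V_1,S,V_2)$ partition the vertices of $G(P)$, with $|S|\le t$ and no edge between $V_1$ and $V_2$. The answer sets of $P$ fall into at most $6^t\,t!$ classes with the following property. If $Y$ and $Y'$ are in one class, then the set agreeing with $Y$ on $V_1\cup S$ and with $Y'$ on $V_2$ is an answer set.

*Proof.* A *certificate* gives each atom $a$ one of the states $a$, $\neg a$ or "neither", gives each rule the state "on" or "off", and orders all vertices linearly. It must satisfy two conditions.

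(a) If a rule is on, then its head and the literals in $\mathit{body}^+$ hold, those in $\mathit{body}^-$ do not, and the atoms of $\mathit{body}^+$ precede it.

(b) Each rule that is off has a *witness*, an atom whose state falsifies its body. Each atom whose state is a literal $L$ has a witness, an earlier rule that is on and has head $L$.

A derivation of an answer set gives a certificate. Conversely, in a certificate the rules that are on are exactly the generating rules. The described set is closed under the reduct by (a), and derivable from it by induction along the order. So it is an answer set.

Fix a certificate for each answer set. Classify it by the states on $S$, the order on $S$, and the set of vertices in $S$ that have a witness in $V_2$. This gives at most $3^t\,t!\,2^t$ classes.

For $Y,Y'$ in one class, combine the states as in the statement. The order of $Y$ on $V_1\cup S$ and that of $Y'$ on $S\cup V_2$ agree on $S$, so they have a common linear extension. Condition (a) is checked edge by edge and is therefore preserved. Vertices in $V_1$ and $V_2$ keep their witnesses. A vertex in $S$ uses a witness from $Y'$ in $V_2$ if there is one, and otherwise its witness from $Y$, which lies in $V_1\cup S$. ∎

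**Proof of Theorem 3.** Put $m=w^2\ge25$. Let $\rho_1,\dots,\rho_J$ list all rules of the forms

$$e_i\leftarrow\qquad e_i\leftarrow f_{i'}\qquad f_i\leftarrow e_i\qquad f_i\leftarrow e_i,f_{i'}\qquad\quad(1\le i,i'\le m).$$

Let $A$ consist of an atom $z$ and $9m^2$ disjoint *slots* $\{x_{l,1},\dots,x_{l,J}\}$. The standard program $P_m$ chooses each $a\in A$ freely, by $a\leftarrow\mathit{not}\ a^\circ$ and $a^\circ\leftarrow\mathit{not}\ a$. For all $l,j,i$, with $j+1$ taken cyclically, it also contains

$$
\mathit{head}(\rho_j)\leftarrow\mathit{body}(\rho_j),x_{l,j}\qquad
\leftarrow z,x_{l,j},\mathit{not}\ x_{l,j+1}\qquad
\leftarrow\mathit{not}\ z,\mathit{not}\ f_i .
$$

Let $\mathcal F=AS_A(P_m)$. A subset of $A$ containing $z$ is in $\mathcal F$ exactly if each slot is entirely true or entirely false. A subset omitting $z$ is in $\mathcal F$ exactly if the rules it selects derive every $f_i$.

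Deleting $z$ and all $e_i,f_i$ from $G(P_m)$ leaves cycles with attachments of constant size, and components of constant size. So $P_m$ has width $O(m)$. Theorem 2 gives an ordered program of polynomial size and width $O(w)$ with $PAS_A=\mathcal F$. Any representation $P$ of it has $AS_A(P)=\mathcal F$. Since $A\in\mathcal F$, all atoms of $A$ occur in $P$.

Suppose $P$ has width $t\le m/2$. By the balanced separator property (Cygan et al. 2015, Chapter 7), there is a partition as in Lemma 5 in which each of $V_1,V_2$ contains at most two thirds of the atoms $x_{l,1}$. Call $V_1\cup S$ the *left* side and $V_2$ the *right* side. Each side contains at least $3m^2-t$ of these atoms. The number of classes in Lemma 5 is at most

$$6^t\,t!\le(3m)^{m/2}<(m/\mathrm e)^m\le m!\,.$$

For a contradiction, it suffices to find $m!$ members of $\mathcal F$ such that the left part of one and the right part of another never form a member. Call a slot *split* if it meets both sides.

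*Case 1: at least $m^2$ slots are split.* Take the sets consisting of $z$ and a union of split slots. There are at least $2^{m^2}\ge m!$ of them. Mixing two different ones makes some slot partly true.

*Case 2: fewer slots are split.* Then each side contains $m$ whole slots. For a permutation $\pi$ of $\{1,\dots,m\}$, make $z$ false and use one slot per rule to select exactly the following rules, where $2\le i\le m$:

$$
\begin{array}{lll}
\text{left:}&e_{\pi(1)}\leftarrow&\quad e_{\pi(i)}\leftarrow f_{\pi(i-1)}\\
\text{right:}&f_{\pi(1)}\leftarrow e_{\pi(1)}&\quad f_{\pi(i)}\leftarrow e_{\pi(i)},f_{\pi(i-1)}.
\end{array}
$$

These derive every $f_i$. Now combine the left rules for $\pi$ with the right rules for $\sigma\ne\pi$, and let $i$ be the first position at which the permutations differ. The set

$$\{e_{\pi(1)},\dots,e_{\pi(i)},f_{\pi(1)},\dots,f_{\pi(i-1)}\}$$

is closed under the combined rules and omits $f_{\pi(i)}$. So the combination is not in $\mathcal F$. ∎

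**Proof of Corollary 2.** Hecher (2022) shows that the existence of an answer set for programs without classical negation and of primal treewidth $t$ is decidable in time $2^{O(t\log t)}$ times a polynomial. He also shows that $2^{o(t\log t)}$ times a polynomial is impossible under ETH. Decompositions within a constant factor of optimal can be computed in time single exponential in the width and polynomial in the size (Bodlaender et al. 2016).

The upper bound follows from Theorem 1 and Lemma 4. For the lower bound, a program of primal treewidth $t$ has width at most $t+2$, since each rule can go into its own leaf bag. Now apply Theorem 2 with $A=\emptyset$. ∎

For Theorem 4, call a set *rainbow* under a colouring if its elements have distinct colours.

**Lemma 6.** Fix $\kappa\ge2$. Let each of some *input* atoms be labelled by fewer than $\kappa$ elements of a finite set $U$. For $K\subseteq U$, let $I_K$ be the set of inputs whose labels lie in $K$. For $\chi:U\to\{1,\dots,\kappa-1\}$, let $I_\chi$ be the set of inputs with rainbow labels.

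Consider a basic program with $\lambda\ge2$ rules, each with at most two body atoms. Suppose it derives a non-input atom $o$ from no $I_\chi$, but from $I_K$ for every $K$ in a family $\mathcal H$ of $\kappa$-element sets. Then $|\mathcal H|=O(\lambda\log^{2\kappa}(\lambda+|U|))$, with a constant depending only on $\kappa$.

*Proof.* We may assume that $o$ occurs in the program, and we ignore atoms that do not. There are at most $T=3\lambda(|U|+1)^\kappa$ pairs of an atom and a subset of $U$ of size less than $\kappa$. Put $p=\lceil\mathrm e^\kappa(\kappa+\ln T)\rceil+1$. A *sunflower* with *core* $C$ is a family of $p$ distinct sets whose pairwise intersections all equal $C$.

We build a family $\mathcal A_a$ for each atom $a$. Initially it contains the label of $a$ if $a$ is an input, and is empty otherwise. Apply the following steps as long as they add a new set, which happens at most $T$ times.

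1. For a rule with head $a$, choose a member of $\mathcal A_b$ for each body atom $b$. If their union has fewer than $\kappa$ elements, add it to $\mathcal A_a$. For a fact, the union is empty.
2. If $\mathcal A_a$ contains a sunflower, add its core.

*The family $\mathcal A_o$ is empty.* Choose $\chi$ uniformly at random. Given a rainbow colouring of $C$, a superset with fewer than $\kappa$ elements is rainbow with probability at least $(\kappa-1)!/(\kappa-1)^{\kappa-1}\ge\mathrm e^{-\kappa}$. For the members of a sunflower with core $C$, these events are conditionally independent.

Say that an application of Step 2 *fails* if the core is rainbow but no member of the sunflower is. The probability that some application fails is at most $T\exp(-p\,\mathrm e^{-\kappa})<\mathrm e^{-\kappa}$. If none fails, induction over the steps shows that $a$ is derivable from $I_\chi$ whenever $\mathcal A_a$ has a rainbow member. A member of $\mathcal A_o$ would be rainbow with probability at least $\mathrm e^{-\kappa}$. Then $o$ would be derivable from some $I_\chi$, which is excluded.

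*Counting.* By Step 2, the minimal members of a family contain no sunflower. The lemma of Erdős & Rado (1960) says that more than $j!(p-1)^j$ sets of size $j$ contain one. So each family has at most $\mu=(\kappa p)^\kappa$ minimal members.

Let $K\in\mathcal H$. In a derivation of $o$ from $I_K$, take the first atom $a$ such that $\mathcal A_a$ contains no subset of $K$. It is not in $I_K$, so it is derived by a rule. The family of each body atom has a minimal member inside $K$. The union of these members is not in $\mathcal A_a$, so by Step 1 it equals $K$. Thus $K$ is determined by a rule and at most two minimal members, and $|\mathcal H|\le\lambda\mu^2$. ∎

**Proof of Theorem 4.** If $w\le N^\varepsilon$, take $N$ distinct facts. This program has width 2, and every representation has size at least $N\ge wN^{1-\varepsilon}$. So assume $w>N^\varepsilon$. Fix $h\ge2$ with $2/(h+1)\le\varepsilon/2$. Constants below may depend on $h$.

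*The graph.* Take disjoint $n$-element sets $U_1,\dots,U_{2h}$, indexed cyclically. The vertices are the tuples $(j;z_{j+1},\dots,z_{j+h})$ with $0\le j\le2h$ and $z_i\in U_i$. For $1\le j\le2h$ and all $z_j,\dots,z_{j+h}$, there is an edge

$$(j-1;z_j,\dots,z_{j+h-1})\longrightarrow(j;z_{j+1},\dots,z_{j+h})$$

labelled $\{z_j,\dots,z_{j+h}\}$. A *query* is a pair $((0;\vec z\,),(2h;\vec z\,))$. Take $c=\lfloor N/w\rfloor$ disjoint copies of this construction, and let $U$ be the union of all their sets $U_i$.

Call a set of edges *connecting* if it contains a path for some query. Such a path determines a cyclic sequence $z_1,\dots,z_{2h}$, and any two of its elements share the label of an edge on the path. So, under any colouring with $2h-1$ colours, the edges with rainbow labels are not connecting.

Let $\mathcal H$ consist of the $cn^{2h}$ sets $\{z_1,\dots,z_{2h}\}$ with $z_i\in U_i$ taken from one copy. For each $K\in\mathcal H$, the edges with labels inside $K$ are connecting.

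*The program.* Let $\Pi$ have an idle rule for each vertex. For each edge $e=(r,s)$, include $(r\prec s)\leftarrow i_e$ and $i_e\leftarrow g$. For each query $(r,s)$, include $g\leftarrow(r\prec s)$. Let $I$ be the set of inputs $i_e$, which we identify with the edges.

For some constant $C$, one copy contributes at most $Cn^{h+1}$ to the size and at most that many vertices to $G(\Pi)$, including $g$. Choose $n=\lfloor(w/C)^{1/(h+1)}\rfloor$. The copies share only $g$, so $\Pi$ has size at most $N$ and width at most $w$. Moreover,

$$|\mathcal H|=\Omega\big(Nw^{1-2/(h+1)}\big)=\Omega\big(wN^{1-\varepsilon/2}\big).$$

For $F\subseteq I$, the program $(\Pi\cup F)^\star$ is basic and its preferences are acyclic. So it has exactly one answer set, which is preferred by Lemma 3. If $F$ is connecting, this set contains $g$ and all of $I$. Otherwise it omits $g$.

*Extracting a basic program.* Let $P$ be a uniform representation of $\Pi$. Then $P\cup I$ has exactly one answer set $Y$, and $g\in Y$. We claim that

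$$F\text{ is connecting}\iff I\subseteq Cn(P^Y\cup F).$$

If $F$ is connecting, $P\cup F$ has an answer set containing $I$. Adding true facts preserves an answer set, so it is also an answer set of $P\cup I$. It therefore equals $Y$, and $Cn(P^Y\cup F)=Y\supseteq I$.

Conversely, if $I\subseteq Cn(P^Y\cup F)$, then $Cn(P^Y\cup F)=Cn(P^Y\cup I)=Y$. Thus $Y$ is an answer set of $P\cup F$ containing $g$, so $F$ is connecting.

Regard the literals of $P^Y$ as atoms, add a rule with a fresh head $o$ and body $I$, and split long bodies using fresh atoms. The result has $O(\|P\|+N)$ rules and satisfies the hypotheses of Lemma 6 with $\kappa=2h$. We may assume $\|P\|\le N^2$, since otherwise we are done. Then

$$\|P\|+N=\Omega\!\left(\frac{wN^{1-\varepsilon/2}}{\log^{4h}N}\right).$$

For large $N$ this exceeds $2wN^{1-\varepsilon}$. Since $N<wN^{1-\varepsilon}$, we obtain $\|P\|\ge wN^{1-\varepsilon}$. ∎
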